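\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Monotone Measures for Multipartite Non-Local Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wirings are the local operations by which parties combine no-signaling boxes. Beigi and Gohari showed that maximal correlation, the hypercontractivity (HC) ribbon and the maximal correlation (MC) ribbon of bipartite boxes are monotone under wirings without common randomness. They asked whether their theorems extend to more parties. Working in the same model, we define a \emph{conditional ribbon} that is monotone under all wirings of $k$-partite boxes, for every $k$. The case $k=2$ gives back their theorems. We obtain from it an efficiently computable monotone that equals maximal correlation for two parties and vanishes only when the outputs are mutually independent.

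We then show that the usual multipartite HC and MC ribbons are not monotone, already for three parties, although both are monotone in every network of bipartite boxes. For the HC ribbon we find the exact boundary: a point $\lambda\in(0,1)^k$ is preserved by all wirings in a network if and only if every source serves either at most two parties or parties of total weight at most one. The MC ribbon behaves differently. For $k=3,4$ and arbitrary boxes, its points with all coordinates at least $1-1/(3k)$ are preserved.
\end{abstract}

\section{Introduction}

A no-signaling box describes the statistics of measurements made by distant parties. Parties who hold several boxes can wire them together: each party queries its own ends one at a time, and decides from what it has seen which box to query next and with which input. The boxes allowed by a physical theory must form a set that is closed under these operations~\cite{Allcock}. Since the number of boxes is unlimited, closure is hard to verify directly, and one looks for quantities that no wiring can increase.

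Beigi and Gohari~\cite{BG} found such quantities for two parties who have no common randomness. Their main theorem says that a point lying in the hypercontractivity (HC) ribbon of every available box also lies in the HC ribbon of the wired box. They proved the same for the maximal correlation (MC) ribbon, and deduced that maximal correlation is monotone. Both ribbons are defined for any number of random variables, and both still tensorize~\cite{BGdual,BGphi}. This led to the following problem.

\begin{question}[\cite{BG}]\label{q}
Do the theorems on the HC and MC ribbons under wirings extend to multipartite boxes?
\end{question}

The strongest form of the bipartite theorem that we know is due to Wang and Gohari~\cite{WG}, who prove it for matrix $\Phi$-ribbons. For three parties, Renou et al.~\cite{Renou} show that wirings of bipartite boxes in the triangle network obey Finner's inequality~\cite{Finner}, which corresponds to the point $(\frac12,\frac12,\frac12)$ of the HC ribbon. Inequalities of this type for other networks are treated in~\cite{Luo}. They depend on the shape of the network and not on the strength of its boxes.

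Question~\ref{q} does not reduce to the bipartite case in either of the obvious ways. Looking at pairs of parties loses too much, since the outputs of a box such as Svetlichny's~\cite{Svetlichny} are pairwise independent. Merging the parties into two groups does not give a bipartite wiring, since members of one group may use the boxes in conflicting orders.

In this paper we extend the theorems of~\cite{BG} to any number of parties by passing to a different ribbon, and we show that for the usual ribbons the answer to Question~\ref{q} is negative in general. As in those theorems, alphabets are finite, orders of use are adaptive, and the parties have private but no common randomness. We now describe the results.

\subsection{Conditional ribbon and maximal correlation}

Let $A=(A^1,\dots,A^k)$ be random variables and let $A^{-j}$ denote all of them except $A^j$. The MC ribbon consists of the $\lambda\in[0,1]^k$ such that $\sum_j\lambda_j\Var\,\E[f|A^j]\le\Var f$ for every $f$. We change the right hand side, and consider the weights $0\le\beta_j\le\alpha_j$ such that
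\begin{equation}\label{eq:intro}
\sum_j\beta_j\Var\,\E[f|A^j]\le\sum_j\alpha_j\,\E\,\Var[f|A^{-j}]\qquad\text{for every }f.
\end{equation}
We call this set of weights the \emph{conditional ribbon}. Variance may be replaced by entropy, or by any subadditive $\Phi$-entropy. Our main result, Theorem~\ref{thm:main}, is that the conditional ribbon is monotone under wirings of arbitrary $k$-partite boxes. For $k=2$ it carries the same information as the usual ribbon, so this theorem contains the wiring theorems of~\cite{BG,WG}.

Let $\gamma$ be the largest number in $[0,1]$ for which~\eqref{eq:intro} holds with all $\alpha_j=1$ and all $\beta_j=\gamma$. Then $\rho=(1-\gamma)/(1+\gamma)$ is monotone under wirings. It is found by solving an eigenvalue problem, it equals maximal correlation when $k=2$, and it is zero only for mutually independent variables. In particular, it detects correlations that no proper subset of the parties can see.

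\subsection{HC ribbon}

Suppose that box $i$ is held by a set $E_i$ of parties. We prove that a point $\lambda$ of the usual ribbons is preserved under wirings provided that, for every $i$,
\begin{equation}\label{eq:cond}
|E_i|\le2\qquad\text{or}\qquad\sum_{j\in E_i}\lambda_j\le1
\end{equation}
(Theorem~\ref{thm:network}). So the theorems of~\cite{BG} hold unchanged in every network of bipartite boxes. For the HC ribbon and $\lambda\in(0,1)^k$, condition~\eqref{eq:cond} is also necessary: any set of parties that violates it can hold two boxes whose ribbons contain $\lambda$, and wire them into a box whose ribbon does not (Theorem~\ref{thm:sharp}).

The loss can be large. Three tripartite boxes whose HC ribbons fill almost the whole cube can be wired into a perfect parity correlation (Theorem~\ref{thm:collapse}).

\subsection{MC ribbon}

The tripartite MC ribbon is not monotone either, as a small example shows (Theorem~\ref{thm:mcno}). For this ribbon, however, condition~\eqref{eq:cond} is not necessary. If $k\in\{3,4\}$ and all $\lambda_j\ge1-1/(3k)$, then $\lambda$ is preserved under wirings of arbitrary $k$-partite boxes (Theorem~\ref{thm:mcyes}). We do not determine the exact range of validity for the MC ribbon.

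\subsection{Structure of the paper}

Section~\ref{sec:ribbons} introduces the ribbons for distributions, and Section~\ref{sec:wirings} sets up wirings. Section~\ref{sec:main} proves the main theorem. Sections~\ref{sec:hc} and~\ref{sec:mc} treat the usual HC and MC ribbons. Examples are given in Section~\ref{sec:examples} and open problems in Section~\ref{sec:conclusion}. Two longer proofs are in the appendices.

\section{Ribbons of multipartite distributions}\label{sec:ribbons}

Superscripts refer to parties. For $S\subseteq[k]=\{1,\dots,k\}$ we write $A^S=(A^j)_{j\in S}$ and $\lambda(S)=\sum_{j\in S}\lambda_j$. We condition only on events of positive probability.

Let $\Phi$ be a convex function on a convex subset of a finite-dimensional real space. We assume throughout that, on every finite probability space, the map $f\mapsto\E\Phi(f)-\Phi(\E f)$ is convex. This is the usual subadditivity assumption. It holds for $t^2$, for $t\log t$, for the other functions of~\cite{BGphi}, and for the trace functions that define the matrix entropies of~\cite{CT}. Given a random variable $f$ with values in the domain of $\Phi$, put
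\[
J(U|V)=\E\Phi(\E[f|UV])-\E\Phi(\E[f|V]),
\]
and write $J(U)$ when $V$ is constant. Then $J\ge0$, and the chain rule $J(UU'|V)=J(U|V)+J(U'|UV)$ holds. We use the assumption on $\Phi$ only through the next lemma, which is a form of~\cite[Lemma 7]{BGphi}.

\begin{lemma}\label{lem:cond}
If $V'$ is a function of $V$, and the law of $U$ given $V$ depends only on $V'$, then $J(U|V')\le J(U|V)$.
\end{lemma}

\begin{proof}
Fix $V'=v'$, so that $U$ and $V$ become independent. The function $u\mapsto\E[f|u,v']$ is then the average over $v$ of the functions $u\mapsto\E[f|u,v]$. Apply the convexity assumption under the law of $U$ given $v'$, and average over $v'$.
\end{proof}

\begin{definition}
The \emph{$\Phi$-ribbon} $\fR_\Phi(A)$ of~\cite{BGphi} is the set of $\lambda\in[0,1]^k$ such that $\sum_j\lambda_jJ(A^j)\le J(A)$ for every function $f$ of $A$. The \emph{conditional ribbon} $\fC_\Phi(A)$ is the set of $(\alpha,\beta)\in\mathbb R^k\times\mathbb R^k$ with $0\le\beta_j\le\alpha_j$ such that, for every function $f$ of $A$,
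\begin{equation}\label{eq:C}
\sum_j\beta_jJ(A^j)\le\sum_j\alpha_jJ(A^j|A^{-j}).
\end{equation}
\end{definition}

For $\Phi(t)=t\log t$ the $\Phi$-ribbon is the HC ribbon $\fR$. By the duality of~\cite{CCE,Nair}, we have $\lambda\in\fR(A)$ if and only if
\begin{equation}\label{eq:HC}
\E\prod_jf_j(A^j)\le\prod_j\|f_j(A^j)\|_{1/\lambda_j}\qquad\text{for all }f_j\ge0.
\end{equation}
For $\Phi(t)=t^2$ it is the MC ribbon $\fS$. If all $\lambda_j>0$ and $\mu_j=1/\lambda_j-1$, then $\lambda\in\fS(A)$ if and only if
\begin{equation}\label{eq:MC}
Q(f_1,\dots,f_k):=\sum_j\mu_j\Var f_j-\sum_{j\ne l}\Cov(f_j,f_l)\ge0\qquad\text{for all }f_j=f_j(A^j).
\end{equation}
Indeed,~\eqref{eq:MC} says that the map $(g_j)\mapsto\sum_j\sqrt{\lambda_j}\,g_j(A^j)$ on centered functions is a contraction, and the definition of $\fS$ says that its adjoint is one.

\begin{lemma}\label{lem:basic}
The ribbons have the following properties.
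\begin{enumerate}
\item[\rm(i)] If each $B^j$ is a function of $A^j$, then $\fC_\Phi(A)\subseteq\fC_\Phi(B)$ and $\fR_\Phi(A)\subseteq\fR_\Phi(B)$.
\item[\rm(ii)] Let $k=2$, $0\le\beta_j\le\alpha_j$ and $\alpha_1+\alpha_2=1$. Then $(\alpha,\beta)\in\fC_\Phi(A)$ if and only if $(\beta_1+\alpha_2,\beta_2+\alpha_1)\in\fR_\Phi(A)$. Every $\lambda\in[0,1]^2$ with $\lambda_1+\lambda_2\ge1$ has this form.
\item[\rm(iii)] If $(\one,\gamma\one)\in\fC_\Phi(A)$, where $\one=(1,\dots,1)$, then $\frac{1+(k-1)\gamma}{k}\one\in\fR_\Phi(A)$.
\end{enumerate}
\end{lemma}

Points with $\lambda_1+\lambda_2\le1$ belong to every ribbon, and $\fC_\Phi$ is a cone. So by (ii) the two ribbons determine each other when $k=2$.

\begin{proof}
(i) If $f$ is a function of $B$, then $J(A)=J(B)$, while $J(B^S)\le J(A^S)$ for all $S$. Hence $J(B^j)\le J(A^j)$ and $J(A^j|A^{-j})\le J(B^j|B^{-j})$.

(ii) Substitute $J(A^1|A^2)=J(A)-J(A^2)$ and $J(A^2|A^1)=J(A)-J(A^1)$ in~\eqref{eq:C}. For the last claim choose any $\alpha_2\in[1-\lambda_2,\lambda_1]$.

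(iii) By (i) we may replace the variables outside a set $S$ by constants. This gives $\gamma\sum_{j\in S}J(A^j)\le\sum_{j\in S}J(A^j|A^{S\setminus j})$. Now expand $J(A)$ by the chain rule in a uniformly random order. The first term has mean $\frac1k\sum_jJ(A^j)$. Conditioning on the set $S$ of the first $m$ parties shows that the $m$-th term has mean at least $\frac\gamma k\sum_jJ(A^j)$.
\end{proof}

\begin{definition}
Take $\Phi(t)=t^2$, and let $\gamma\in[0,1]$ be the largest number with $(\one,\gamma\one)\in\fC_\Phi(A)$. The \emph{joint maximal correlation} of $A$ is $\rho(A)=(1-\gamma)/(1+\gamma)$.
\end{definition}

Both sides of~\eqref{eq:intro} are explicit quadratic forms in $f$. Finding $\gamma$ is therefore a generalized eigenvalue problem whose dimension is the size of the support of $A$.

\begin{lemma}\label{lem:rho}
For $k=2$, $\rho(A)$ is the maximal correlation of $A^1$ and $A^2$. For every $k$, $\rho(A)=0$ if and only if $A^1,\dots,A^k$ are mutually independent.
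\end{lemma}

\begin{proof}
Let $k=2$, and let $r$ be the maximal correlation. We may assume that $A$ is not constant. Let $P_j$ be the orthogonal projection onto the centered functions of $A^j$. The inequality defining $\gamma$ reads $(1+\gamma)\langle f,(P_1+P_2)f\rangle\le2\Var f$. Since $\|P_1+P_2\|=1+r$, we get $\gamma=(1-r)/(1+r)$ and $\rho=r$.

For independent variables, Lemma~\ref{lem:cond} gives $\gamma=1$. Conversely, let $\gamma=1$ and let $f$ depend on $A^j$ only. Then~\eqref{eq:intro} gives $\Var f\le\E\,\Var[f|A^{-j}]$, so $\E[f|A^{-j}]$ is constant. Thus each $A^j$ is independent of $A^{-j}$.
\end{proof}

\section{Wirings of multipartite boxes}\label{sec:wirings}

A $k$-partite \emph{box} is a conditional distribution $p(a|x)$, with $a=(a^1,\dots,a^k)$ and $x=(x^1,\dots,x^k)$, that is no-signaling: for every $S$, the marginal of $a^S$ depends only on $x^S$. The box is \emph{held by} $E\subseteq[k]$ if the parties outside $E$ have one-element input and output alphabets. Following~\cite{BG}, we define each ribbon of a box as the intersection over $x$ of the ribbons of $p(\cdot|x)$, and $\rho(p)$ as the maximum over $x$ of $\rho(p(\cdot|x))$.

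Consider a wiring of boxes $p_1,\dots,p_n$, and fix the inputs of the simulated box. We count the private randomness of a party as one of the boxes, held by that party alone. Such a box has the largest possible ribbons, so adding it affects none of our hypotheses. Each party now follows a deterministic decision tree. At each internal node the tree names an unused box and an input, and it branches on the output. We may assume that every party eventually uses every box.

Let $X_i^j$ and $A_i^j$ be the input and output of party $j$ at box $i$. In the context of a wiring, $A^j=(A_1^j,\dots,A_n^j)$ denotes the \emph{transcript} of party $j$. It determines the whole path of that party, and its final output. Let $T_i^j$ be the node at which party $j$ uses box $i$. This node records the earlier outputs of the party and determines $X_i^j$. We write $T_i=T_i^{[k]}$. The joint law of the transcripts is $\prod_ip_i(a_i|x_i)$, where the inputs are read from the trees; see~\cite{BG} for two parties and~\cite{Bierhorst} in general.

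\begin{lemma}\label{lem:law}
Choose a node $t^j$ in the tree of each party, and let $S_i$ be the set of parties $j$ that use box $i$ before reaching $t^j$. Then
\begin{equation}\label{eq:product}
\Pr[\text{every party $j$ reaches }t^j]=\prod_ip_i\big(a_i^{S_i}\big|x_i^{S_i}\big).
\end{equation}
In particular, if $R$ and $S$ are disjoint sets of parties, the law of $A_i^R$ given $(T_i^R,A^S)$ is $p_i(\,\cdot\,|A_i^S,X_i^{R\cup S})$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:product} holds when all the nodes are leaves. Summing it over the children of one node and using no-signaling gives it for the parent, so it holds in general. The last claim is the quotient of two instances of~\eqref{eq:product}, in which the parties of $S$ are at leaves and the parties outside $R\cup S$ are at their roots.
\end{proof}

The idea of conditioning on the histories with which the parties arrive at a box is from~\cite{BG}, as is the chain rule in part (i) below. Parts (ii) and (iii) are the two comparisons that remain valid for any number of parties.

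\begin{lemma}\label{lem:key}
Let box $i$ be held by $E_i$, and let $f$ be any function of the transcripts. For $j\notin S$ and $j\in R$ we have:
\begin{enumerate}
\item[\rm(i)] $J(A^j|A^S)=\sum_iJ(A_i^j|T_i^jA^S)$.
\item[\rm(ii)] $J(A_i^j|T_i^j)\le J(A_i^j|T_i^R)$.
\item[\rm(iii)] $J(A_i^j|T_i^jA^S)\ge J\big(A_i^j\big|T_i^{S'\cup\{j\}}A_i^{S'}\big)$, where $S'=S\cap E_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a node $t$ of party $j$, let $M(t)=\E[f|\,j\text{ reaches }t,\,A^S]$. Write $\Phi(M(\text{leaf}))-\Phi(M(\text{root}))$ as a telescoping sum along the path of $j$, and label each step by the box that it uses. If $t$ is a node that uses box $i$, then reaching $t$ is the event $T_i^j=t$. So the step labeled $i$ has expectation $J(A_i^j|T_i^jA^S)$, which proves (i).

By Lemma~\ref{lem:law}, the law of $A_i^j$ given $T_i^R$ depends only on $X_i^j$. Its law given $(T_i^j,A^S)$ depends only on $A_i^{S'}$ and $X_i^{S'\cup\{j\}}$. Now (ii) and (iii) follow from Lemma~\ref{lem:cond}.
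\end{proof}

\section{Conditional ribbon for no-signaling boxes}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $k$ be arbitrary. If a box $p'$ is obtained from $k$-partite boxes $p_1,\dots,p_n$ by a wiring without common randomness, then
\[
\bigcap_{i=1}^n\fC_\Phi(p_i)\subseteq\fC_\Phi(p').
\]
\end{theorem}

\begin{proof}
Let $(\alpha,\beta)$ belong to the left hand side, and fix the inputs of $p'$. By Lemma~\ref{lem:basic}(i) it is enough to prove~\eqref{eq:C} for the transcripts. Let $f$ be a function of them. Given $T_i=t$, the inputs $x_i$ are fixed, and $A_i$ has law $p_i(\cdot|x_i)$ by Lemma~\ref{lem:law}. Apply~\eqref{eq:C} under this law to the function $a\mapsto\E[f|T_i=t,A_i=a]$, and average over $t$. This gives the middle inequality in
\[
\sum_j\beta_jJ(A^j)\le\sum_i\sum_j\beta_jJ(A_i^j|T_i)
\le\sum_i\sum_j\alpha_jJ(A_i^j|T_iA_i^{-j})
\le\sum_j\alpha_jJ(A^j|A^{-j}).
\]
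The first inequality follows from parts (i) and (ii) of Lemma~\ref{lem:key}, with $S=\emptyset$ and $R=[k]$. The last follows from parts (i) and (iii), with $S=[k]\setminus\{j\}$ and $E_i=[k]$.
\end{proof}

By Lemma~\ref{lem:basic}(ii), the case $k=2$ is the monotonicity of the bipartite $\Phi$-ribbon. Taking $\Phi(t)=t^2$ for general $k$, we extend the monotonicity of maximal correlation.

\begin{corollary}\label{cor:rho}
Under the assumptions of Theorem~\ref{thm:main}, $\rho(p')\le\max_i\rho(p_i)$. Hence, for each $r\in[0,1]$, the $k$-partite boxes with $\rho\le r$ form a set that is closed under wirings without common randomness.
\end{corollary}

Theorem~\ref{thm:main} also gives information on the usual ribbon of $p'$, uniformly in $n$. If $(\one,\gamma\one)\in\fC_\Phi(p_i)$ for all $i$, then $\frac{1+(k-1)\gamma}k\one\in\fR_\Phi(p')$ by Lemma~\ref{lem:basic}(iii).

\section{HC ribbon for multipartite boxes}\label{sec:hc}

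We now ask when the usual ribbon is itself preserved. The sufficient condition holds for every $\Phi$.

\begin{theorem}\label{thm:network}
Let $\lambda\in[0,1]^k$. Suppose that each box $p_i$ is held by a set $E_i$ with $|E_i|\le2$ or $\lambda(E_i)\le1$, and that $\lambda\in\fR_\Phi(p_i)$. Then $\lambda\in\fR_\Phi(p')$ for every box $p'$ obtained from $p_1,\dots,p_n$ by a wiring without common randomness.
\end{theorem}

When $\lambda(E_i)\le1$ for all $i$, the hypothesis on the ribbons is automatic, and for the HC ribbon the conclusion is Finner's inequality (compare~\cite{Renou,Luo}). Our interest is in the bipartite boxes with $\lambda(E_i)>1$.

\begin{proof}
Again it suffices to treat a function $f$ of the transcripts. Order the parties by independent exponential random variables with rates $\lambda_j$, putting those of weight zero last. Among the members of a set $E$ with $\lambda(E)>0$, party $j$ then comes first with probability $\lambda_j/\lambda(E)$. Let $S_j$ be the set of parties that precede $j$, and let $S_{ij}=S_j\cap E_i$. For each order, Lemma~\ref{lem:key} gives
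\[
J(A)=\sum_jJ(A^j|A^{S_j})\ge\sum_iL_i,\qquad
L_i:=\sum_{j\in E_i}J\big(A_i^j\big|T_i^{S_{ij}\cup\{j\}}A_i^{S_{ij}}\big).
\]
Put $u_{ij}=J(A_i^j|T_i^j)$, so that $J(A^j)=\sum_iu_{ij}$ and $u_{ij}=0$ for $j\notin E_i$. It remains to show that the average $\bar L_i$ of $L_i$ over the order is at least $\sum_{j\in E_i}\lambda_ju_{ij}$.

If $\lambda(E_i)\le1$, keep only the term of the first member of $E_i$. This member is $j$ with probability at least $\lambda_j$, and its term is then $u_{ij}$.

Otherwise $E_i=\{j,l\}$ and $\lambda_j+\lambda_l>1$. The probabilities $\theta_j,\theta_l$ of coming first now satisfy $\theta_j\le\lambda_j$ and $\theta_l\le\lambda_l$. Put $T=T_i^{E_i}$, $v_j=J(A_i^j|T)$ and $v_l=J(A_i^l|T)$. Lemma~\ref{lem:key}(ii) gives $v_j\ge u_{ij}$ and $v_l\ge u_{il}$. The hypothesis on $p_i$, applied conditionally on $T$, gives $J(A_i^jA_i^l|T)\ge\lambda_jv_j+\lambda_lv_l$. When $j$ comes first we have $L_i=u_{ij}+J(A_i^jA_i^l|T)-v_j$. Therefore
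\[
\bar L_i=J(A_i^jA_i^l|T)-\theta_j(v_j-u_{ij})-\theta_l(v_l-u_{il})\ge\lambda_ju_{ij}+\lambda_lu_{il}.\qedhere
\]
\end{proof}

A \emph{network} is a family $\mathcal E$ of subsets of $[k]$. We say that $\mathcal E$ \emph{preserves} $\lambda$ if $\lambda\in\fR(p')$ whenever $p'$ is wired, without common randomness, from boxes that are held by members of $\mathcal E$ and have $\lambda$ in their HC ribbons.

\begin{theorem}\label{thm:sharp}
Let $\lambda\in(0,1)^k$. A network $\mathcal E$ preserves $\lambda$ if and only if every $E\in\mathcal E$ satisfies $|E|\le2$ or $\lambda(E)\le1$.
\end{theorem}

The counterexample is built from non-negative kernels that are neither normalized nor no-signaling. The next lemma, proved in Appendix~\ref{app:embed}, turns such kernels into rare events of a box.

\begin{lemma}\label{lem:embed}
Let $k\ge3$, $\lambda\in(0,1)^k$, $\Lambda=\lambda([k])>1$ and $q_j=1/\lambda_j$. There is $c>0$, depending only on $\lambda$, with the following property. Let $R_1,\dots,R_k$ be finite sets with strictly positive measures $\nu_1,\dots,\nu_k$. For each input tuple $x$, let $w_x\ge0$ be a function on $\prod_jR_j$ such that
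\begin{equation}\label{eq:kernel}
\Big|\sum_rw_x(r)\prod_jg_j(r_j)\Big|\le c\prod_j\|g_j\|_{L^{q_j}(\nu_j)}\qquad\text{for all real }g_j.
\end{equation}
Then for every sufficiently small $\epsilon>0$ there is a box $p$ with output alphabets $R_j\cup\{*\}$ such that:
\begin{enumerate}
\item[\rm(i)] party $j$ obtains each $r\in R_j$ with probability $\epsilon\nu_j(r)$, for every input;
\item[\rm(ii)] $p(r|x)\ge\epsilon^\Lambda w_x(r)$ for all $r\in\prod_jR_j$;
\item[\rm(iii)] $\lambda\in\fR(p)$.
\end{enumerate}
\end{lemma}

We also use the fact that the inner product is a two-source extractor~\cite{CG}, in the following form. Let $M$ be prime, let $\chi$ be a non-trivial additive character of $\F_M$, and let $U,V$ be independent and uniform on $\F_M^N$. For $1<q\le2$, the Hausdorff--Young and H\"older inequalities give
\begin{equation}\label{eq:HY}
\big|\E[\chi(U\cdot V)g(U)g'(V)]\big|\le M^{-N(1-1/q)}\|g\|_q\|g'\|_q.
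\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Sufficiency is Theorem~\ref{thm:network}. For necessity, take a set $E$ that violates the condition, and give all other parties constant outputs. We may thus assume that $E=[k]$, $k\ge3$ and $\Lambda>1$. Take $c$ from Lemma~\ref{lem:embed}, and a prime $M$ with $c^2M^{1-\lambda_3}>2$. Let $q=\min\{q_1,q_2,2\}$, and choose $N$ with $N(1-1/q)\ge1$. Every set $R_j$ not specified below is a single point of measure one.

In the first box, $R_1=R_2=\F_M^N$ carry the uniform probability measure, and party $3$ has an input $z\in\F_M$. Put
\[
w_z(u,v)=\tfrac c2\,M^{1-2N}\,1[u\cdot v=z].
\]
We have $M\,1[u\cdot v=z]=1+\sum_{\chi\ne1}\chi(u\cdot v-z)$. So~\eqref{eq:HY} and the choice of $N$ give~\eqref{eq:kernel}.

In the second box, $R_3=\F_M$ carries counting measure, and parties $1$ and $2$ have inputs $u,v\in\F_M^N$. Put $w'_{uv}(z)=c\,1[z=u\cdot v]$. This kernel satisfies~\eqref{eq:kernel} because it is supported on one point. Apply Lemma~\ref{lem:embed} to both kernels with the same small $\epsilon$.

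Parties $1$ and $2$ use the first box, and enter their outputs into the second. Party $3$ uses the second box, and enters its output into the first. A party that has received $*$ enters a fixed input. The remaining parties use the boxes in any order. Party $j$ outputs $B^j=1$ if neither of its outputs is $*$, and $B^j=0$ otherwise.

By (i), $\Pr[B^j=1]=\epsilon^2$ for $j\ne3$, and $\Pr[B^3=1]=M\epsilon^2$. By (ii),
\[
\E\prod_jB^j\ge\epsilon^{2\Lambda}\sum_{u,v,z}w_z(u,v)\,w'_{uv}(z)=\tfrac{c^2}2M\epsilon^{2\Lambda}
>M^{\lambda_3}\epsilon^{2\Lambda}=\prod_j\|B^j\|_{1/\lambda_j}.
\]
Thus~\eqref{eq:HC} fails for the wired box, although it holds for both resources.
\end{proof}

\section{MC ribbon for multipartite boxes}\label{sec:mc}

Theorem~\ref{thm:network} covers the MC ribbon in networks of bipartite boxes. With tripartite boxes, monotonicity fails again.

\begin{theorem}\label{thm:mcno}
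There are two tripartite boxes whose MC ribbons contain $\lambda=(\frac9{28},\frac{17}{19},\frac12)$, and a wiring of them, without common randomness, whose MC ribbon does not.
\end{theorem}

\begin{proof}
All inputs and outputs below are signs. The first box gives $a,b,c$ to parties $1,2,3$, and takes an input $z$ from party $3$. The second gives them $a'$, $b'$ and the pair $(g,h)$, and takes an input $x$ from party $1$. Let
\[
p_1(a,b,c|z)=\frac18\Big(1+\frac{ac+zbc}3\Big),\qquad
p_2(a',b',g,h|x)=\frac1{16}\Big(1+\frac{a'g+b'g+xa'h}3\Big).
\]
In each box, summing over the output of the party that has an input removes that input. So both boxes are no-signaling. We use~\eqref{eq:MC}, in which $(\mu_1,\mu_2,\mu_3)=(\frac{19}9,\frac2{17},1)$. Completing squares, first in $t$ and then in $u$, gives
\begin{equation}\label{eq:min}
\min_{t,u}\Big[\tfrac2{17}t^2+u^2-\tfrac23(su\pm tu)\Big]=-2s^2.
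\end{equation}
For the first box, $Q(sa,tb,uc)\ge(\frac{19}9-2)s^2\ge0$. For the second,
\[
Q(sa',\,tb',\,ug+vh+v'gh)\ge\tfrac{19}9s^2-2s^2+v^2-\tfrac23xsv=\big(v-\tfrac13xs\big)^2\ge0.
\]
These are all the centered local functions, so $\lambda$ lies in both ribbons.

Now party $1$ starts with the first box and sets $x=a$, while party $3$ starts with the second and sets $z=h$. All parties output their transcripts. The joint law is $p_1(a,b,c|h)\,p_2(a',b',g,h|a)$. Expanding this product shows that the five signs $a',b',b,g,ch$ are unbiased, and that their only non-zero correlations are
\[
\E[a'g]=\E[b'g]=\E[b\cdot ch]=\tfrac13,\qquad\E[a'\cdot ch]=\tfrac19.
\]
Using~\eqref{eq:min} once with $s=1$ and once with $s=\frac13$, we obtain
\[
\min_{t,t',u,u'}Q(a',\,tb'+t'b,\,ug+u'ch)=\tfrac{19}9-2-\tfrac29<0.\qedhere
\]
\end{proof}

By Theorem~\ref{thm:sharp}, for $k\ge3$ the HC ribbon fails to be monotone at points arbitrarily close to $\one$. For three and four parties, the MC ribbon does not.

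\begin{theorem}\label{thm:mcyes}
Let $k\in\{3,4\}$ and $\lambda\in[1-\frac1{3k},1]^k$. If $\lambda\in\fS(p_i)$ for arbitrary $k$-partite boxes $p_1,\dots,p_n$, then $\lambda\in\fS(p')$ for every box $p'$ obtained from them by a wiring without common randomness.
\end{theorem}

The proof is in Appendix~\ref{app:mc}. It splits the form $Q$ into a non-negative part, which comes from the individual boxes, and cross terms, which come from pairs of boxes used in opposite orders. It then shows that the first part dominates the second.

\section{Examples: isotropic and parity boxes}\label{sec:examples}

The isotropic box $\PR_\eta$, $0\le\eta\le1$, has binary inputs $x,y$ and uniform binary outputs $a,b$ that satisfy $a\oplus b=xy$ with probability $(1+\eta)/2$. By Bonami's inequality~\cite{Bonami}, $\E[f(A)g(B)]\le\|f\|_{1+\eta}\|g\|_{1+\eta}$ for every pair of inputs. Theorem~\ref{thm:network} carries the same exponent over to networks of any size.

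\begin{corollary}
Suppose that each pair among $k$ parties shares any number of copies of $\PR_\eta$, and that there is no common randomness. Then the outputs $B^1,\dots,B^k$ of any wiring satisfy
\[
\E\prod_jf_j(B^j)\le\prod_j\|f_j(B^j)\|_{1+\eta}\qquad\text{for all }f_j\ge0.
\]
In particular, if each output is a uniform $m$-bit string, then all outputs agree with probability at most $2^{m(1-k/(1+\eta))}$.
\end{corollary}

Next let $k\ge3$, and let $s$ be any function of the inputs with values $\pm1$. The \emph{parity box} with bias $\eta\in[0,1]$ is
\[
p(a|x)=2^{-k}\big(1+\eta\,s(x)\,a^1\cdots a^k\big),\qquad a^j\in\{\pm1\}.
\]
Noisy Svetlichny boxes have this form. Any $k-1$ outputs are independent, so neither pairwise maximal correlations nor the MC ribbon depend on $\eta$. The joint maximal correlation does.

\begin{theorem}
A parity box with $k\ge3$ parties and bias $\eta$ has
\[
\rho=\frac{k\eta^2}{2(k-1)-(k-2)\eta^2}.
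\]
Without common randomness, it cannot be wired from any number of boxes that have smaller $\rho$.
\end{theorem}

\begin{proof}
Fix $x$, and expand $f=\sum_S\hat f(S)\prod_{j\in S}a^j$. Since $A^{-j}$ is uniform and $\Var[A^j|A^{-j}]=1-\eta^2$,
\[
\sum_j\E\,\Var[f|A^{-j}]=(1-\eta^2)\sum_S|S|\hat f(S)^2.
\]
By the Cauchy--Schwarz inequality,
\[
\Var\,\E[f|A^j]=\big(\hat f(\{j\})+\eta s(x)\hat f([k]\setminus j)\big)^2
\le\Big(1+\frac{\eta^2}{k-1}\Big)\big(\hat f(\{j\})^2+(k-1)\hat f([k]\setminus j)^2\big).
\]
The $2k$ sets that appear here are distinct, and equality is attained by a non-zero $f$ whose coefficients are supported on them. Hence $\gamma=(1-\eta^2)/(1+\frac{\eta^2}{k-1})$, which gives the formula. The second claim is Corollary~\ref{cor:rho}.
\end{proof}

This value increases continuously from $0$ to $1$, so the closed sets of Corollary~\ref{cor:rho} are all different. Our last example shows how far the HC ribbon is from giving a similar obstruction.

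\begin{theorem}\label{thm:collapse}
For every $\delta\in(0,\frac12]$ there are three tripartite boxes whose HC ribbons contain $[0,1-\delta]^3$, and which can be wired without common randomness into the uniform distribution on $\{a\in\{\pm1\}^3:a^1a^2a^3=1\}$. The HC ribbon of this distribution lies in $\{\lambda_1+\lambda_2+\lambda_3\le2\}$.
\end{theorem}

\begin{proof}
Let $q=1/(1-\delta)$, and choose $N$ with $2^{-N\delta}\le q-1$. Call the elements of $\F_2^N\times\{\pm1\}$ \emph{strings}, and define $H((u,s),(v,t))=st(-1)^{u\cdot v}$. Read indices modulo $3$. Box $m$ takes strings $y,y'$ as inputs from parties $m$ and $m+2$. It gives independent uniform strings $U_m,V_m$ to parties $m+1$ and $m+2$, and gives party $m$ the sign $Z_m=H(U_m,V_m)H(y,y')$. Every row and column of $H$ has mean zero. So any two outputs are independent and uniform, and the box is no-signaling.

For $f,g,h\ge0$, expand $h$ as an affine function of $Z_m$. Its linear coefficient is at most $\E h$ in absolute value. Apply~\eqref{eq:HY} to $f-\E f$ and $g-\E g$, after averaging them against the signs $s,t$. This gives
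\[
\E[f(U_m)g(V_m)h(Z_m)]\le\E h\,\big(\E f\,\E g+(q-1)\|f-\E f\|_q\|g-\E g\|_q\big)\le\E h\,\|f\|_q\|g\|_q.
\]
The last step uses Cauchy--Schwarz and the inequality $(\E f)^2+(q-1)\|f-\E f\|_q^2\le\|f\|_q^2$, valid for $1<q\le2$~\cite{RX}. So the ribbon contains $[0,1-\delta]^3$.

Party $m$ uses the boxes in the order $m+2,\,m+1,\,m$. Then parties $m$ and $m+2$ both use box $m+1$ before box $m$, and they enter their strings from box $m+1$ into box $m$. The six strings are independent and uniform. With $h_m=H(U_m,V_m)$, party $m$ obtains $Z_m=h_mh_{m+1}$, and these three signs have the required distribution. Finally,~\eqref{eq:HC} for the indicators of $+1$ requires $\frac14\le2^{-\lambda_1-\lambda_2-\lambda_3}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The bipartite ribbons have two different extensions to $k$ parties. The conditional ribbon is monotone under all wirings without common randomness, and it yields a monotone multipartite maximal correlation. The usual ribbons remain monotone in networks of bipartite boxes, but not for tripartite boxes. For the HC ribbon and weights in $(0,1)^k$, condition~\eqref{eq:cond} is exact.

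For the MC ribbon we have examples on both sides but no classification. In particular, we do not know whether some neighborhood of $\one$ in $[0,1]^k$ is preserved when $k\ge5$. The restriction to $k\le4$ enters only through Lemma~\ref{lem:weak} below. We have also not treated common randomness, which has $\rho=1$ and so cannot be handled by these monotones alone.

\appendix

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

\noindent\textbf{Construction.}
Let $\pi_j(r)=\epsilon\nu_j(r)$ for $r\in R_j$, and let $\pi_j(*)=1-\epsilon\nu_j(R_j)$. We take $\epsilon<1$ so small that $\pi_j(*)\ge\frac12$. Write $\delta_r$ for a point mass, and put $\Delta_r=\delta_r-\delta_*$. Define signed measures
\[
\sigma_S=\bigotimes_{j\in S}\Big(\sum_{r\in R_j}\Delta_r\Big)\otimes\bigotimes_{j\notin S}\delta_*,\qquad
\kappa_x=\sum_rw_x(r)\bigotimes_j\Delta_{r_j}+\sum_{2\le|S|\le k-1}K_{|S|}\,\sigma_S,
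\]
and let $p(\cdot|x)=\bigotimes_j\pi_j+\epsilon^\Lambda\kappa_x$.

We choose the constants $K_m$ so that $p$ is non-negative. Consider an outcome, and let $U$ be the set of its coordinates that differ from $*$. At this outcome $\sigma_U$ equals one, and $\sigma_S$ vanishes unless $S\supseteq U$. So we can choose $K_{k-1},\dots,K_2$ in turn, independently of $x$ and $\epsilon$, so that $\kappa_x\ge0$ whenever $2\le|U|\le k-1$. For $U=[k]$ we have $\kappa_x=w_x\ge0$, which gives (ii). For $|U|\le1$ the product term is at least a constant times $\epsilon$, and it dominates when $\epsilon$ is small because $\Lambda>1$.

Each $\Delta_r$ has total mass zero, and each term of $\kappa_x$ has at least two factors of mass zero. So $p(\cdot|x)$ is a distribution with marginals $\pi_j$, which is (i). The only part that depends on $x$ vanishes when any one coordinate is summed out. Hence $p$ is no-signaling.

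\medskip
\noindent\textbf{Hypercontractivity.}
Take $f_j\ge0$ with $\|f_j\|_{L^{q_j}(\pi_j)}=1$. Then $\E f_j\le1$ and $f_j(*)\le2$. Put $d=\max_j(1-\E f_j)\in[0,1]$, $\tau=d/\epsilon$ and $g_j(r)=f_j(r)-f_j(*)$. We have $\E\prod_jf_j=\prod_j\E f_j+\epsilon^\Lambda D$, where
\[
D=\sum_rw_x(r)\prod_jg_j(r_j)+\sum_{2\le|S|\le k-1}K_{|S|}\prod_{j\in S}\Big(\sum_{r\in R_j}g_j(r)\Big)\prod_{j\notin S}f_j(*).
\]
Since $\prod_j\E f_j\le1-d$, it suffices to prove $\epsilon^\Lambda|D|\le d$. Constants in $O(\cdot)$ below may depend on $\lambda$, the measures and the kernels, but not on $\epsilon$ or the $f_j$.

Let $\psi_j(t)=t^{q_j}-1-q_j(t-1)\ge0$. Then $\E\psi_j(f_j)=q_j(1-\E f_j)\le q_jd$, and so
\begin{equation}\label{eq:psi}
\sum_{r\in R_j}\nu_j(r)\psi_j(f_j(r))\le q_j\tau,\qquad\psi_j(f_j(*))\le2q_j\tau.
\end{equation}

Suppose that $\tau\le1$. Each sublevel set of $\psi_j$ is compact, and on it $(t-1)^2=O(\psi_j(t))$. So~\eqref{eq:psi} gives $g_j=O(\sqrt\tau)$. Every term of $D$ has at least two factors $g_j$. Hence $\epsilon^\Lambda|D|=O(\epsilon^\Lambda\tau)=O(\epsilon^{\Lambda-1})\,d$, which is at most $d$ for small $\epsilon$.

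Suppose that $\tau>1$. We have $t^{q_j}\le C(1+\psi_j(t))$ for all $t\ge0$, with $C$ depending only on $\lambda$. So~\eqref{eq:psi} gives
\[
\|g_j\|_{L^{q_j}(\nu_j)}\le C_0\tau^{\lambda_j}+O(1),\qquad C_0=\max_j(Cq_j)^{\lambda_j}.
\]
Set $c=1/(2C_0^k)$, which depends only on $\lambda$, and $\Lambda'=\max\{1,\Lambda-\min_j\lambda_j\}<\Lambda$. By~\eqref{eq:kernel}, the first sum in $D$ is at most $\frac12\tau^\Lambda+O(\tau^{\Lambda'})$ in absolute value. The term of a proper subset $S$ is $O(\tau^{\lambda(S)})=O(\tau^{\Lambda'})$. Therefore
\[
\epsilon^\Lambda|D|\le\tfrac12d^\Lambda+O(\epsilon^{\Lambda-\Lambda'})\,d^{\Lambda'}\le d
\]
for small $\epsilon$. This proves (iii).\qed

\section{Proof of Theorem~\ref{thm:mcyes}}\label{app:mc}

Fix the inputs of $p'$. Given the inputs of box $i$, let $L_i^j$ be the Hilbert space of centered functions of $A_i^j$. Let $C_i^{lj}:L_i^j\to L_i^l$ be conditional expectation. By no-signaling, $L_i^j$ depends only on $X_i^j$, and $C_i^{lj}$ only on $X_i^j$ and $X_i^l$. We identify a vector $v\in L_i^j$ that depends on $T_i$ with the random variable $v(A_i^j)$. By Lemma~\ref{lem:law}, $\E[v|T_i]=0$ and $\E v^2=\E\|v\|^2$.

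The \emph{increment} at box $i$ of a function $F$ of $A^j$ is $\E[F|T_i^jA_i^j]-\E[F|T_i^j]$. It is a vector in $L_i^j$ that depends only on $T_i^j$. The increments sum to $F-\E F$. Two such vectors, for the same party and different boxes, are orthogonal, as one sees by splitting according to which box is used first. Here and below we use that the order in which party $j$ uses boxes $i$ and $m$ is determined by $T_i^j$, and also by $T_m^j$.

\begin{lemma}\label{lem:weak}
Consider a wiring among $r\le3$ parties. Let $W$ be a set of boxes such that $\|C_m^{lj}\|\le\mu$ for all $m\in W$, all $j\ne l$ and all inputs, where $(r-1)\mu<1$. The other boxes are arbitrary. If $F_j$ is a function of $A^j$ with increments $e_m^j$, then
\[
\Var\sum_jF_j\ge\big(1-(r-1)\mu\big)\sum_j\sum_{m\in W}\E\|e_m^j\|^2.
\]
\end{lemma}

\begin{proof}
For $m\in W$ let $G_m$ be the block matrix with identities on the diagonal and blocks $C_m^{lj}$ off it. Then $G_m\ge1-(r-1)\mu$. Put $y_m=G_m^{-1}e_m$ and $N_m=\sum_jy_m^j(A_m^j)$. By Lemma~\ref{lem:law},
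\[
\E[N_m|T_m]=0,\qquad\E[N_m|T_m^{-j}A^j]=e_m^j,\qquad\E N_m^2=\E\langle e_m,G_m^{-1}e_m\rangle.
\]

We claim that $\E[N_mN_{m'}]=0$ for $m\ne m'$. For a set $S$ of parties, let $I_S$ indicate that exactly the parties in $S$ use $m$ before $m'$. It suffices to show that $\E[I_SN_mN_{m'}]=0$. Since $r\le3$, we may assume $|S|\le1$, exchanging $m$ and $m'$ if necessary. If $S$ is empty, then $I_SN_{m'}$ is a function of $T_m$, and the expectation vanishes. If $S=\{j\}$, then $I_SN_{m'}$ is a function of $(T_m^{-j},A^j)$, so we may replace $N_m$ by $e_m^j$. But $I_Se_m^j$ is a function of $T_{m'}$, so the expectation vanishes again.

Let $N=\sum_{m\in W}N_m$ and $s=\sum_j\sum_{m\in W}\E\|e_m^j\|^2$. We have shown that $\Cov(N,\sum_jF_j)=s$ and $\Var N\le s/(1-(r-1)\mu)$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We now prove~\eqref{eq:MC} for the transcripts, which suffices by Lemma~\ref{lem:basic}(i). Put $\mu=1/(3k-1)$, so that all $\mu_j\le\mu$.

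\medskip
\noindent\textbf{Step 1: separating the cross terms.}
Let $Q_i$ be the block matrix with diagonal blocks $\mu_j$ and off-diagonal blocks $-C_i^{lj}$. By hypothesis $Q_i\ge0$ for all inputs. It follows that $\|C_i^{lj}\|\le\mu$ and $\|Q_i\|\le k\mu$. Let $f_j$ be a function of $A^j$ with increments $d_i^j$, and put $d_i=(d_i^j)_j$. Then
\begin{equation}\label{eq:split}
Q(f_1,\dots,f_k)=\mathcal L-\sum_{j\ne l}\mathcal X_{jl},\qquad
\mathcal L=\sum_i\E\langle d_i,Q_id_i\rangle,\qquad
\mathcal X_{jl}=\sum_{i\ne m}\E[d_i^jd_m^l].
\end{equation}
Since $0\le Q_i\le k\mu$, we also have
\begin{equation}\label{eq:res}
\sum_i\E\|Q_id_i\|^2\le k\mu\,\mathcal L.
\end{equation}

\medskip
\noindent\textbf{Step 2: a part of $C_i^{lj}d_i^j$ that is controlled by $\mathcal L$.}
Fix $i$ and $l$, and condition on $T_i^l=t$. Let $W$ be the set of boxes that party $l$ has not used before reaching $t$. By~\eqref{eq:product}, the other $k-1\le3$ parties now perform a wiring of no-signaling boxes. For $m\in W$, box $m$ is the marginal of $p_m$. For $m\notin W$, it is $p_m$ conditioned on the input and output of party $l$.

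For $j\ne l$, the vector $F_j=C_i^{lj}d_i^j$ lies in the fixed space $L_i^l$ and is a function of $T_i^j$. Let $w_i^{lj}$ be the sum of its increments, in this conditional wiring, at the boxes of $W$. The increments at box $i$ and at later boxes vanish, so $w_i^{lj}$ is a vector in $L_i^l$ that depends only on $(T_i^j,T_i^l)$. We have $(Q_id_i)^l=\mu_ld_i^l-\sum_{j\ne l}F_j$, and $d_i^l$ is a fixed vector given $t$. Apply Lemma~\ref{lem:weak} to each coordinate in an orthonormal basis of $L_i^l$, average over $t$, and sum over $i$ and $l$. With~\eqref{eq:res} this gives
\begin{equation}\label{eq:w}
\big(1-(k-2)\mu\big)\sum_i\sum_{j\ne l}\E\|w_i^{lj}\|^2\le k\mu\,\mathcal L.
\end{equation}

We record one property of the remainder. For a node $\tau$ of party $j$, let $Y_i^{lj}(\tau)$ be $\E[F_j|T_i^l]$ plus the increments of $F_j$ at the boxes outside $W$ that are used before reaching $\tau$. At the leaf, it equals $C_i^{lj}d_i^j-w_i^{lj}$. For $m\notin W$, the law of $A_m^j$ given $(T_m^j,A^l)$ is the same as its law given $(T_m^j,T_i^l)$, by~\eqref{eq:product}. Hence $Y_i^{lj}$ is a martingale along the tree of party $j$ even when we condition on all of $A^l$.

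\medskip
\noindent\textbf{Step 3: the cross terms involve only these parts.}
Fix $j\ne l$ and $i\ne m$. Let $I$ indicate that party $l$ uses $i$ before $m$, and let $I'$ indicate that party $j$ uses $m$ before $i$. Write $w=w_i^{lj}$ and $w'=w_m^{jl}$. We claim that
\begin{equation}\label{eq:cross}
\E[d_i^jd_m^l]=\E[II'ww'].
\end{equation}

Conditioning on $(T_i^j,A^l)$ replaces $d_i^j$ by $C_i^{lj}d_i^j$. By the martingale property, $\E[C_i^{lj}d_i^j-w|A^l]$ is the value of $Y_i^{lj}$ at the root. This is a vector in $L_i^l$ that depends only on $T_i^l$, so it is orthogonal to $d_m^l$. Thus $\E[d_i^jd_m^l]=\E[w\,d_m^l]$.

Next we have
\[
\E[w\,d_m^l]=\E[Iw\,d_m^l]=\E[Iw\,C_m^{jl}d_m^l]=\E[II'w\,C_m^{jl}d_m^l].
\]
The first equality holds because $(1-I)d_m^l$ is a function of $T_i^l$. The second holds because $Iw$ is a function of $(A^j,T_m^l)$. The third holds because $I(1-I')w$ is a function of $T_m$.

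Finally, $C_m^{jl}d_m^l-w'$ is the value at the leaf of $Y_m^{jl}$, which is a martingale along the tree of party $l$ given $A^j$. Since $II'w$ is a function of $(A^j,T_i^l,A_i^l)$, we may stop this martingale just after box $i$. When $I'=1$, party $j$ has not used box $i$ before reaching $T_m^j$, so the martingale does not move at box $i$. The stopped value, evaluated at $A_m^j$ and multiplied by $II'$, is therefore a function of $T_i$. As $\E[w|T_i]=0$, we get $\E[II'w\,(C_m^{jl}d_m^l-w')]=0$. This proves~\eqref{eq:cross}.

\medskip
\noindent\textbf{Step 4: summing over pairs of boxes.}
Put $v_i=(1-C_i^{lj}C_i^{jl})^{-1}w_i^{lj}\in L_i^l$, and define
\[
u_i=v_i(A_i^l)-(C_i^{jl}v_i)(A_i^j).
\]
Lemma~\ref{lem:law} gives
\[
\E[u_i|A^jT_i^l]=0,\qquad\E[u_i|T_i^jA^l]=w_i^{lj},\qquad
\E u_i^2=\E\langle v_i,w_i^{lj}\rangle\le\frac{\E\|w_i^{lj}\|^2}{1-\mu^2}.
\]
Given $A^j$, the $u_i$ are martingale differences along the tree of party $l$, so they are mutually orthogonal. Define $u'_m$ in the same way, with $j$ and $l$ exchanged.

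Let $i\ne m$. The variable $(1-I)u'_m$ is a function of $(A^j,T_i^l)$, and $I(1-I')u_i$ is a function of $(T_m^j,A^l)$. Hence $\E[u_iu'_m]=\E[II'u_iu'_m]$. Conditioning first on $(T_i^j,A^l)$ and then on $(A^j,T_m^l)$ turns the last expression into $\E[II'ww']$. By~\eqref{eq:cross} and orthogonality,
\[
\mathcal X_{jl}=\E\Big[\sum_iu_i\sum_mu'_m\Big]-\sum_i\E[u_iu'_i]\le\sum_i\E\big[u_i^2+(u'_i)^2\big]
\le\frac1{1-\mu^2}\sum_i\E\big[\|w_i^{lj}\|^2+\|w_i^{jl}\|^2\big].
\]
Sum over the ordered pairs $(j,l)$ and use~\eqref{eq:w}. Since $\mu=1/(3k-1)$, we obtain
\[
\sum_{j\ne l}\mathcal X_{jl}\le\frac{2k\mu}{(1-\mu^2)(1-(k-2)\mu)}\,\mathcal L
=\frac{2k}{(2k+1)(1-\mu^2)}\,\mathcal L\le\mathcal L.
\]
By~\eqref{eq:split}, $Q(f_1,\dots,f_k)\ge0$.\qed

\begin{thebibliography}{99}

\bibitem{Allcock} J. Allcock, N. Brunner, N. Linden, S. Popescu, P. Skrzypczyk and T. V\'ertesi, Closed sets of non-local correlations, arXiv:0908.1496 (2009).

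\bibitem{BG} S. Beigi and A. Gohari, Monotone measures for non-local correlations, \emph{IEEE Trans. Inf. Theory} 61(9), 5185--5208 (2015); arXiv:1409.3665.

\bibitem{BGdual} S. Beigi and A. Gohari, On the duality of additivity and tensorization, arXiv:1502.00827 (2015).

\bibitem{BGphi} S. Beigi and A. Gohari, $\Phi$-entropic measures of correlation, arXiv:1611.01335 (2016).

\bibitem{Bierhorst} P. Bierhorst, Consistency and causality of interconnected nonsignaling resources, arXiv:2405.18408 (2024).

\bibitem{Bonami} A. Bonami, \'Etude des coefficients de Fourier des fonctions de $L^p(G)$, \emph{Ann. Inst. Fourier} 20 (1970).

\bibitem{CCE} E. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities, \emph{Geom. Funct. Anal.} 19 (2009).

\bibitem{CT} R. Y. Chen and J. A. Tropp, Subadditivity of matrix $\varphi$-entropy and concentration of random matrices, \emph{Electron. J. Probab.} 19 (2014).

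\bibitem{CG} B. Chor and O. Goldreich, Unbiased bits from sources of weak randomness and probabilistic communication complexity, \emph{SIAM J. Comput.} 17 (1988).

\bibitem{Finner} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} 20, 1893--1901 (1992).

\bibitem{Luo} M.-X. Luo, Network configuration theory for all networks, arXiv:2107.05846 (2021).

\bibitem{Nair} C. Nair, Equivalent formulations of hypercontractivity using information measures, \emph{International Zurich Seminar on Communications} (2014).

\bibitem{Renou} M.-O. Renou, Y. Wang, S. Boreiri, S. Beigi, N. Gisin and N. Brunner, Limits on correlations in networks for quantum and no-signaling resources, arXiv:1901.08287 (2019).

\bibitem{RX} \'E. Ricard and Q. Xu, A noncommutative martingale convexity inequality, \emph{Ann. Probab.} 44 (2016).

\bibitem{Svetlichny} G. Svetlichny, Distinguishing three-body from two-body nonseparability by a Bell-type inequality, \emph{Phys. Rev. D} 35, 3066 (1987).

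\bibitem{WG} C. Wang and A. Gohari, Matrix $\Phi$-entropic measures of dependence, arXiv:2610.29576 (2026).

\end{thebibliography}

\end{document}
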